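# A LEAST FAVORABLE ROUTER FOR SELECTIVE PREDICTION WITH LOCAL GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that chooses a prediction mechanism after seeing the input can break selective-risk guarantees. A gate that pools the outputs of all mechanisms repairs them, but must run every mechanism on every input. We determine the optimal *local* rule, which sees only the routed output. Our worst case ranges over label-aware routers, which for deterministic labels are just the input-dependent routers.

We prove that one router is least favorable at many rejection costs simultaneously: at all costs when predictions are frozen, and at all costs up to $1/2$ when the rule also chooses among $K$ labels. A suitable version of Chow's confidence-threshold rule for that router is minimax. No other router can increase its accepted errors or reduce its correct acceptances. The theorem also covers norm-bounded attacks and 2-alternating capacities. It thereby extends the Huber–Strassen theorem from two hypotheses to any finite number, with a reject option and fixed priors.

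The optimal confidence score minimizes a convex loss, and on finite instances each optimal rule is given by one minimum cut. The limit $1/2$ is sharp. Above it, already for three labels, a common least favorable router need not exist, and finding the best deterministic rule is NP-hard.

## 1 INTRODUCTION

For a known distribution, selective prediction has a complete solution. Chow's rule predicts the most probable label and abstains when its posterior probability is low. Varying one threshold traces the optimal trade-off between risk and coverage (Chow, 1970; El-Yaniv & Wiener, 2010).

Routing removes the known distribution. Anonymous (2026) studies vision-language systems in which a router selects a candidate-label mechanism for each image. That work bounds the risk of all routers by a two-event *replay envelope*, and shows that one gate shared by all mechanisms is minimax. Its gate reads every mechanism's output, so deployment pays for the whole portfolio. Gates with access to only one output are set aside there as a different problem (their Appendix A.3). Yet only such gates let a router save computation.

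Local gates are coupled. Accepting one output helps only if the gates of the other mechanisms also accept, and no gate can see what the others will do. Thresholding each mechanism's exact error probability can consequently lose all usable coverage (Proposition 1).

We show that this coupled problem reduces exactly to ordinary selective prediction under one distribution (Theorem 2). There is a router that is the worst router for its own Chow rules, at all thresholds at once. The statement concerns the envelope. It covers every threshold for frozen predictions, and confidence thresholds of at least $1/2$ when labels are optimized too. In that range, not knowing the router costs nothing beyond facing the worst known router (Corollary 3).

For two hypotheses, a distribution that is least favorable at all thresholds is the subject of the theorem of Huber & Strassen (1973). That theorem does not extend directly to more hypotheses (see Fauß et al., 2021). Our result identifies a form that does extend, and Section 5 shows where it stops. The proof also yields a convex training loss, so replay is needed only for fitting and certification (Section 4).

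## 2 LOCAL RULES AND DEPLOYMENT ROUTING

Let $(X,Y)\sim P$ with $Y\in[K]$. Mechanism $j\le J$ maps $X$ measurably to a *view* $Z_j$ in a Polish space $\mathcal Z$. The view holds what is available after running that mechanism alone, such as its shortlist, its scores, and possibly its index. It includes, as a discrete coordinate, a nonempty set $C(z)\subseteq[K]$ of labels that may be returned.

A *local rule* is a Borel map with $f(z)\in C(z)\cup\{\bot\}$, where $\bot$ means rejection. We treat two regimes together:

- **Frozen:** every $C(z)$ is a singleton, so $f$ is only a gate. Put $\bar t=1$.
- **Free:** the sets $C(z)$ are arbitrary. Put $\bar t=1/2$.

A router $\pi(j\mid x,y)$ induces a law of the routed view and the label. Let $\mathcal Q_{\mathcal G}$ be the set of these laws. For this or any other set $\mathcal Q$ of laws on $\mathcal Z\times[K]$, define $v(A)=\sup_{Q\in\mathcal Q}Q(A)$ and

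$$E_f=\{(z,y):f(z)\notin\{y,\bot\}\},\qquad N_f=\{(z,y):f(z)\ne y\},$$

$$e(f)=v(E_f),\qquad s(f)=1-v(N_f),\qquad B(f)=\frac{e(f)}{e(f)+s(f)},\tag{1}$$

with $0/0=0$. We call $s(f)$ the *yield*. It is the guaranteed probability of a correct acceptance. The selective risk $Q(E_f)/Q(f\ne\bot)$ is at most $B(f)$ whenever it is defined.

For $\mathcal Q_{\mathcal G}$, $e(f)$ is the probability that some mechanism returns a wrong label, and $s(f)$ is the probability that all return the right one. Thus $B$ is the envelope of Anonymous (2026, Theorem 2). It is the exact worst-case risk over label-aware routers, and over image-only routers when $Y$ is a function of $X$.

**Proposition 1 (Exact local posteriors can be useless).** *For every $0<\alpha<1/2$ there are two frozen mechanisms and a distribution with deterministic labels such that some local rule has $B\le\alpha$ and coverage $1/2$ under every router. However, if each mechanism thresholds its exact conditional error probability, every pair of thresholds with $B\le\alpha$ has worst-router coverage zero. Intersecting the two gates does not help.*

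To describe the optimum, let $c_t(a,y)$ equal $0$ if $a=y$, $t$ if $a=\bot$, and $1$ otherwise. For a rejection cost $t\in[0,1]$, write

$$D_t(f,Q)=\mathbb E_Q\,c_t(f(Z),Y)=tQ(N_f)+(1-t)Q(E_f),$$

$$D_t(f)=\sup_{Q\in\mathcal Q}D_t(f,Q),\qquad V_t=\inf_fD_t(f).\tag{2}$$

For a known law $Q$, let $\eta_Q(z)=1-\max_{y\in C(z)}Q(y\mid z)$. Chow's rule returns a maximizing label when $\eta_Q<t$. It attains

$$b_t(Q):=\inf_fD_t(f,Q)=\mathbb E_Q\min\{\eta_Q(Z),t\}\le V_t.\tag{3}$$

A law is *least favorable at $t$* if it maximizes $b_t$.

## 3 ONE ROUTER FOR ALL THRESHOLDS

The theorem uses one structural property of routing. Call a nonempty set $\mathcal Q$ *chain-tight* if it is convex and weakly compact, and all nested Borel sets $A_1\subseteq\dots\subseteq A_n$ satisfy

$$\sup_{Q\in\mathcal Q}\sum_iQ(A_i)=\sum_iv(A_i).\tag{4}$$

The set $\mathcal Q_{\mathcal G}$ is chain-tight, because a router can always move to the innermost set within reach (Proposition 5). Since $E_f\subseteq N_f$, condition (4) gives $D_t(f)=t(1-s(f))+(1-t)e(f)$.

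A *scored predictor* is a pair of Borel maps $\hat y(z)\in C(z)$ and $r(z)\in[0,\bar t]$. Its threshold rule $f_t$ returns $\hat y(z)$ when $r(z)<t$ and rejects otherwise.

**Theorem 2 (A simultaneously least favorable law).** *Let $\mathcal Q$ be chain-tight. There are one law $Q^*\in\mathcal Q$ and one scored predictor $(\hat y,r)$ such that, for every $t\in[0,\bar t]$:*

*(a) The law $Q^*$ is worst for both events. For all $Q\in\mathcal Q$,*

$$Q(E_{f_t})\le Q^*(E_{f_t}),\qquad Q(f_t(Z)=Y)\ge Q^*(f_t(Z)=Y).\tag{5}$$

*(b) The rule $f_t$ is Chow's rule for $Q^*$. Specifically, $Q^*$-almost surely, $r=\min\{\eta_{Q^*},\bar t\}$, and $\hat y$ is a most probable permitted label wherever $r<\bar t$.*

*(c) The rule $f_t$ is minimax: $D_t(f_t)=V_t=b_t(Q^*)$.*

By (a), the envelope of $f_t$ equals its ordinary selective risk under $Q^*$. By (c), no randomized rule has smaller worst-case loss, even if its coins are hidden from the router. The theorem also defines $f_t$ on views that $Q^*$ never produces. An arbitrary version of the posterior would not suffice there.

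**Why one law suffices.** Applying a minimax theorem at each cost would give a randomized rule and a law that both depend on the cost. Two observations remove this dependence and the randomization. First, all the sets $E_{f_t}$ and $N_{f_t}$ of a scored predictor form a single chain, so the worst case commutes with integration over $t$. Second, two different labels together cost at least $1$, while two rejections cost $2t\le1$. Competing predictions can therefore be cancelled into rejections, which gives the integrated game a convex relaxation with no gap.

We next convert rejection costs into a risk constraint. A *public coin* is common to all mechanisms and may be seen by the router. For a rule that uses one, $e$ and $s$ are averaged over the coin.

**Corollary 3 (The optimal risk–yield curve).** *Let $\mathcal Q$ be chain-tight and $0<\alpha<1$. In the free regime, assume $\alpha\le B(f_{1/2})$. Some threshold rule $f$ for $(\hat y,r)$, with ties settled by a public coin, has $B(f)\le\alpha$ and satisfies*

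$$s(f)\ge Q^*(g(Z)=Y),\qquad s(f)\ge(1-\alpha)\,Q^*(g(Z)\ne\bot)\tag{6}$$

*for every randomized local rule $g$ with selective risk at most $\alpha$ under $Q^*$ alone.*

Thus $f$ maximizes yield among all uniformly valid local rules. In this range, if a risk and a yield can be attained for each router separately, then one rule attains them for all routers.

Coverage also counts accepted errors. By (6), the worst-router coverage of $f$ is at least $1-\alpha$ times the best possible. For frozen predictions, the exact coverage optimum has the following description. Let $L_j=\mathbf 1\{Y\notin C(Z_j)\}$ and $\ell_\vee=\max_jL_j$.

**Proposition 4 (Exact minimax coverage).** *In the frozen routing model, the supremum of worst-router coverage over public-coin local gates with $B\le\alpha$ is the value of the convex program*

$$\sup_{a:\mathcal Z\to[0,1]}\mathbb E\min_ja(Z_j)\quad\text{subject to}\quad(1-\alpha)\,\mathbb E\max_jL_ja(Z_j)\le\alpha\,\mathbb E\big[(1-\ell_\vee)\min_ja(Z_j)\big].\tag{7}$$

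*Each feasible Borel $a$ is realized by accepting when $a(z)$ exceeds a public uniform variable.*

### 3.1 Infinite portfolios and robust tests

**Proposition 5 (Chain-tight families).** *Each of the following is chain-tight:*

*(a) the routed laws $\mathcal Q_{\mathcal G}$;*

*(b) for $X\in\mathbb R^d$ and any norm, the laws of $(X',Y)$ with $\|X'-X\|\le\varepsilon$ almost surely;*

*(c) the laws with fixed class priors whose class-$y$ conditional law is setwise dominated by a 2-alternating capacity $v_y$.*

In (c), a 2-alternating capacity is a monotone submodular function on Borel sets with $v_y(\varnothing)=0$ and $v_y(\mathcal Z)=1$. It must be continuous along increasing sequences and along decreasing sequences of closed sets. Contamination and total-variation neighborhoods on compact spaces are examples.

For $K=2$, the rules $f_t$ sweep the likelihood-ratio thresholds from both sides, and (5) is the stochastic ordering of Huber and Strassen. Theorem 2 gives this conclusion for every $K$, with rejection costs up to $1/2$. Case (b) shows that multiclass adversarial classification has deterministic Borel minimax rules at these costs, together with one attack that is optimal against all of them.

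## 4 LEARNING AND CERTIFYING A LOCAL SCORE

### 4.1 A convex replay loss

Neither $Q^*$ nor its posterior has to be computed. In the frozen regime, a *score* is a Borel map $u:\mathcal Z\to[0,1]$. Set $r=u$ and

$$\lambda(u;z,y)=\begin{cases}u^2/2,&y\in C(z),\\ \big(1+(1-u)^2\big)/2,&y\notin C(z).\end{cases}\tag{8}$$

In the free regime, scores take values in $[0,1/2]^K$. With $\max\varnothing=0$, set

$$m_y=u_y\mathbf 1\{y\in C(z)\}-\max_{k\in C(z)\setminus\{y\}}u_k,\qquad\lambda(u;z,y)=\tfrac12\big(\tfrac12-m_y\big)^2.\tag{9}$$

Here $\hat y$ is the first maximizer of $u_k$ over $C(z)$, and $r=1/2-m_{\hat y}$.

In both regimes, let $f^u_t$ denote the resulting threshold rules, and put

$$\Lambda(u)=\sup_{Q\in\mathcal Q}\mathbb E_Q\lambda(u(Z);Z,Y),\qquad\mathcal E(u)=\Lambda(u)-\inf\Lambda.$$

For routing, $\Lambda(u)=\mathbb E\max_j\lambda(u(Z_j);Z_j,Y)$. This is an ordinary expectation over replayed images.

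**Theorem 6 (One loss learns every threshold).** *Let $\mathcal Q$ be chain-tight. The convex functional $\Lambda$ has a minimizer, and every minimizer gives minimax rules at all $t\le\bar t$. Every score satisfies*

$$\int_0^{\bar t}\big(D_t(f^u_t)-V_t\big)\,dt\le\mathcal E(u),\qquad\sup_{t\le\bar t}\Big(\inf_{t'\le\bar t}D_t(f^u_{t'})-V_t\Big)\le\sqrt{2\mathcal E(u)}.\tag{10}$$

*In the routing model, given a finite class $\mathcal U$ of scores and $n$ i.i.d. labeled replays, averaged exponential weights returns a score $\hat u$ with*

$$\mathbb E\,\mathcal E(\hat u)\le\min_{u\in\mathcal U}\mathcal E(u)+\frac{\log|\mathcal U|}{n}.\tag{11}$$

*If there are only $m$ views, a suitable class gives $\mathbb E\,\mathcal E(\hat u)\le\big(1+m\log(K(n+1))\big)/n$.*

The estimation term in (11) does not depend on $J$.

### 4.2 Certification

The local-gate audit of Anonymous (2026, Section 4.2) applies to the learned rules without change. It controls their envelope with confidence $1-\delta$, however well or badly the score was fitted.

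**Algorithm 1: Offline replay, local deployment**

1. Fit $u$ with the loss $\Lambda$ on labeled replays. Fix $T$ thresholds.
2. On fresh i.i.d. replays, count for each threshold the images with some accepted error ($k_t$) and those with all answers correct ($s_t$).
3. Keep the thresholds whose exact binomial upper bound, for $k_t$ events in $k_t+s_t$ trials at level $\delta/T$, is at most $\alpha$.
4. Deploy the largest kept threshold, running only the routed mechanism. If none is kept, always abstain.

## 5 COMPUTATION AND SHARPNESS

A *finite instance* lists labeled images, their views, and rational probabilities.

**Theorem 7 (A computational boundary).** *Consider minimizing $D_t$ over deterministic rules on finite instances, for rational $t$.*

*(a) If $t\le\bar t$, one minimum-cut computation gives an optimal local rule, for any $J$ and $K$.*

*(b) For each fixed $t\in(1/2,1]$, the free problem is NP-hard with $K=3$.*

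*(c) For each fixed $t\in(0,1)$, optimizing a synchronized gate $A_1(Z_1)A_2(Z_2)$ for two frozen mechanisms is NP-hard.*

Intersecting local gates never hurts the minimax objective (Anonymous, 2026, Theorem 3). Parts (a) and (c) show that making the best use of that exchange of bits is hard, while the problem without communication is easy.

**Proposition 8 (Both restrictions are necessary).** *There are finite instances with $J=2$ showing each of the following.*

*(a) In the free regime with $K=3$, $\max_Qb_t(Q)<V_t$ for every $t\in(1/2,1]$.*

*(b) For any given $\gamma>0$, in the free regime with $K=3$, no router is least favorable at all costs in $(1/2,1/2+\gamma)$.*

*(c) With frozen predictions, stochastic labels, and only image-dependent routers allowed, no router is least favorable at both $1/4$ and $3/4$.*

## 6 RELATED WORK

**Selective prediction.** The routing model, the envelope, and the audit are due to Anonymous (2026). For a fixed distribution, Ramaswamy et al. (2018) showed that the multiclass margin loss of Crammer & Singer (2001) is consistent for rejection, and gave surrogates for all costs up to $1/2$. Loss (9) uses the same kind of margin. Writing a proper loss as an integral of threshold losses is classical (Schervish, 1989). The new step is that this integral survives a worst case over distributions, for any number of labels.

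**Least favorable distributions.** Huber & Strassen (1973) is the closest result, and our existence argument adapts their uncrossing of near-optimal sets. Binary adversarial classification has a corresponding duality theory (Bhagoji et al., 2019; Pydi & Jog, 2021; Frank & Niles-Weed, 2024). Feige et al. (2015) study finite sets of corruptions. Without rejection, the multiclass problem leads to multimarginal transport or conflict hypergraphs, and to randomized classifiers (García Trillos et al., 2023; Dai et al., 2023). Tramèr (2022) and Chen et al. (2023) study adversarial rejection under other objectives. We know of no earlier multiclass law that is least favorable across rejection costs. Meunier et al. (2022) rule out adversarial calibration of convex losses at a fixed threshold. This is compatible with (10), which averages over thresholds or selects one.

**Combinatorial antecedents.** Cancelling conflicting labels is the operation underlying $k$-submodular functions (Huber & Kolmogorov, 2012). After reduction to a conflict graph, Theorem 7(a) uses the critical-independent-set argument of Zhang (1990). The nested solutions on finite graphs are closely related to the bottleneck decomposition of Wu & Zhang (2007).

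## 7 LIMITATIONS AND CONCLUSION

With stochastic labels, our rules remain valid against image-only routers, but their optimality concerns the envelope. When labels are optimized, the theorem covers only predictions that are more likely right than wrong under $Q^*$. The least favorable law may depend on the class priors, and we make no claim about products of observations. Local rules can have less coverage than shared gates, since they see less. Bound (11) includes an approximation error and does not assert efficient learning for large classes. We report no experiments.

Within this scope, router-uniform prediction has the same form as classical selective prediction. There is one distribution and one confidence score, and the threshold is the only remaining choice.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

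## A Proofs and constructions

### A.1 Proof of Proposition 1

Take two regions $G,H$, each of probability $1/2$. Within $G$, the mechanisms err together, with probability $\alpha$. Within $H$, they err on disjoint events of probability $3\alpha/4$ each. Let $Y$ be an independent uniform binary label, and let an error flip it. The image consists of the region, the error pattern, and $Y$. A view consists of the mechanism index, the region, and the prediction.

Accepting exactly on $G$ gives $B=\alpha$ and coverage $1/2$.

The conditional error given a view is $\alpha$ on $G$ and $3\alpha/4$ on $H$. A threshold gate therefore accepts nothing, $H$, or everything. Positive worst-router coverage requires both gates to accept $H$. If zero, one, or two of them also accept $G$, the envelope is respectively

$$\frac{3\alpha}2,\qquad\frac{5\alpha}{2(1+\alpha)},\qquad\frac{5\alpha}4.$$

Each exceeds $\alpha$. Intersecting the gates gives the first or the third case. □

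### A.2 Three lemmas

Throughout Sections A.2–A.4, $\mathcal Q$ is chain-tight. Condition (4) says that one law comes arbitrarily close to $v$ on all sets of a finite chain. It therefore also holds with nonnegative weights on the sets.

The functions $t\mapsto D_t(f,Q)$ and $t\mapsto D_t(f)$ are affine with slopes in $[0,1]$. Hence infima of such functions, including $b_t(Q)$ and $V_t$, are nondecreasing and 1-Lipschitz.

The *canonical score* of a scored predictor is $u=r$ in the frozen regime. In the free regime, it is the vector with $u_{\hat y}=1/2-r$ and all other entries zero. It has the same threshold rules as the predictor for $t\le\bar t$.

**Lemma A.1 (Convex relaxation).** *On the range of scores, $\lambda$ is convex and Lipschitz in $u$, and $e^{-\lambda}$ is concave. Moreover,*

$$\int_0^{\bar t}c_t(f^u_t(z),y)\,dt\le\lambda(u(z);z,y),\tag{12}$$

*with equality for canonical scores.*

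*Proof.* In all cases, $\lambda$ is a constant plus $x(u)^2/2$, where $x(u)\in[0,1]$ is convex and Lipschitz. On $[0,1]$, the function $x^2/2$ is convex and increasing, and $e^{-x^2/2}$ is concave and decreasing. This proves the first claims.

The integral in (12) equals $r^2/2+(\bar t-r)\mathbf 1\{\hat y\ne y\}$. In the frozen regime this is (8).

In the free regime, it equals $r^2/2=\lambda$ when $y=\hat y$, and $(1-r)^2/2$ otherwise. In the latter case,

$$m_y=u_y\mathbf 1\{y\in C(z)\}-u_{\hat y}\le-m_{\hat y},$$

so $1/2-m_y\ge1-r$. Equality holds for a canonical score. □

**Lemma A.2 (The worst case commutes with integration).** *For every scored predictor,*

$$\int_0^{\bar t}D_t(f_t)\,dt=\sup_{Q\in\mathcal Q}\int_0^{\bar t}D_t(f_t,Q)\,dt.$$

*Proof.* For $t<t'$ we have $E_{f_t}\subseteq E_{f_{t'}}\subseteq N_{f_{t'}}\subseteq N_{f_t}$. By (4), the identity holds for Riemann sums on any uniform grid of $n$ points.

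Each integrand is a sum of two products of monotone $[0,1]$-valued functions. Its total variation is therefore at most $4$. The sums differ from the integrals by at most $4/n$, uniformly in $Q$. Let $n\to\infty$. □

Let $f\wedge g$ equal $f$ where $f=g$, and $\bot$ elsewhere. Write $\Delta_t(f)=D_t(f)-V_t\ge0$. Convergence of rules means that the value at each $z$ is eventually constant.

**Lemma A.3 (Uncrossing and limits).** *For $t\le\bar t$, $\Delta_t(f\wedge g)\le\Delta_t(f)+\Delta_t(g)$. The maps $f\mapsto v(E_f)$, $f\mapsto v(N_f)$, and $f\mapsto D_t(f)$ are lower semicontinuous along convergent sequences of rules.*

*Proof.* Define $f\vee g$ to be $f$ where $g\in\{f,\bot\}$, to be $g$ where $f=\bot$, and to be $\bot$ where $f$ and $g$ are different labels. Pointwise,

$$c_t(f\wedge g,y)+c_t(f\vee g,y)\le c_t(f,y)+c_t(g,y).$$

Indeed, the two pairs of actions coincide unless $f$ and $g$ are different labels. That happens only in the free regime. There the left side is $2t\le1$ and the right side is at least $1$.

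The rule $f\vee g$ agrees with $f\wedge g$ wherever the latter accepts. Thus $E_{f\wedge g}\subseteq E_{f\vee g}\subseteq N_{f\vee g}\subseteq N_{f\wedge g}$, and (4) gives

$$D_t(f\wedge g)+D_t(f\vee g)=\sup_Q\big[D_t(f\wedge g,Q)+D_t(f\vee g,Q)\big]\le D_t(f)+D_t(g).$$

Now use $D_t(f\vee g)\ge V_t$.

For the second claim, $Q(E_f)$, $Q(N_f)$, and $D_t(f,Q)$ are continuous along convergent sequences, by dominated convergence. Their suprema over $Q$ are lower semicontinuous. □

### A.3 Proof of Theorem 2

**Step 1: the law.** Put $F(u,Q)=\mathbb E_Q\lambda(u(Z);Z,Y)$. Lemmas A.1 and A.2 give, for every score,

$$\int_0^{\bar t}V_t\,dt\le\int_0^{\bar t}D_t(f_t^u)\,dt\le\Lambda(u).\tag{13}$$

We use the following case of the minimax theorem of Fan (1953). If a real function is convex in $u$ on a convex set, and is continuous and affine in $Q$ on a compact convex set, then $\inf_u\max_Q=\max_Q\inf_u$.

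Apply it to $F$ on the convex set $\mathcal U_c$ of continuous scores. Since $C$ is locally constant, the integrand is bounded and continuous, so $F$ is weakly continuous in $Q$. We obtain $Q^*\in\mathcal Q$ with

$$\inf_{u\in\mathcal U_c}\Lambda(u)=\inf_{u\in\mathcal U_c}F(u,Q^*).$$

Let $u^\circ$ be the canonical score of any Borel version of Chow's predictor for $Q^*$, with $r=\min\{\eta_{Q^*},\bar t\}$. Lemma A.1 gives $F(u^\circ,Q^*)=\int_0^{\bar t}b_t(Q^*)\,dt$.

Bounded continuous functions are dense in $L^1$ of a Borel probability measure on a Polish space. Clipping keeps the approximants within the range of scores, and $\lambda$ is Lipschitz. Hence

$$\int_0^{\bar t}V_t\,dt\le\inf_{u\in\mathcal U_c}\Lambda(u)\le\int_0^{\bar t}b_t(Q^*)\,dt.\tag{14}$$

By (3), $b_t(Q^*)\le V_t$, and both functions are continuous. Therefore (14) consists of equalities, and

$$b_t(Q^*)=V_t\qquad\text{for every }t\in[0,\bar t].\tag{15}$$

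**Step 2: the predictor.** Choose scores $u_n$ with $\Lambda(u_n)\le\int_0^{\bar t}V_t\,dt+2^{-n}$. Write $(\hat y_n,r_n)$ for their scored predictors and $f^n_t$ for their rules. By (13), $\sum_n\int_0^{\bar t}\Delta_t(f^n_t)\,dt<\infty$. Consequently,

$$\mathcal T=\Big\{t\in(0,\bar t):\sum_n\Delta_t(f^n_t)<\infty\Big\}$$

has full measure in $(0,\bar t)$.

Define $g_t(z)=y$ if $f^n_t(z)$ equals the label $y$ for all large $n$, and $g_t(z)=\bot$ otherwise. Then

$$g_t=\lim_{n\to\infty}\lim_{k\to\infty}f^n_t\wedge\dots\wedge f^k_t.$$

For $t\in\mathcal T$, Lemma A.3 gives $\Delta_t(g_t)\le\lim_n\sum_{i\ge n}\Delta_t(f^i_t)=0$.

Where $\hat y_n(z)$ is eventually constant, let $\hat y(z)$ be its limit and put $r(z)=\limsup_nr_n(z)$. Elsewhere, put $\hat y=\hat y_1$ and $r=\bar t$. These maps are Borel.

Fix $t\in(0,\bar t]$ and choose $t_k\in\mathcal T$ increasing strictly to $t$. If $r(z)<t$, then $g_{t_k}(z)=\hat y(z)$ for all large $k$. If $r(z)\ge t$, then $g_{t_k}(z)=\bot$ for every $k$. Thus $g_{t_k}\to f_t$, and

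$$D_t(f_t)\le\liminf_kD_t(g_{t_k})\le\lim_k\big(V_{t_k}+t-t_k\big)=V_t.$$

At $t=0$ the rule rejects everything and has loss zero. Together with (15), this proves (c).

**Step 3: equality in both events.** We now have

$$V_t=b_t(Q^*)\le D_t(f_t,Q^*)\le t\,v(N_{f_t})+(1-t)\,v(E_{f_t})=V_t.\tag{16}$$

Call a rule $f$ *tight* if $Q^*(E_f)=v(E_f)$ and $Q^*(N_f)=v(N_f)$. For $0<t<1$, both weights in (16) are positive, so $f_t$ is tight.

Limits of tight rules are tight, by Lemma A.3 and dominated convergence. In the frozen regime this covers $f_1=\lim_{t\uparrow1}f_t$. The rule $f_0$ is trivially tight. This proves (a).

Equation (16) also shows that $f_t$ minimizes $D_t(\cdot,Q^*)$. Up to $Q^*$-null sets, it follows that

$$\{\eta_{Q^*}<t\}\subseteq\{r<t\}\subseteq\{\eta_{Q^*}\le t\},$$

and that $\hat y$ is a most probable permitted label on $\{r<t\}$. Taking all rational $t<\bar t$ proves (b). □

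### A.4 Proof of Corollary 3

For $t<\bar t$, the rule accepting on $\{r\le t\}$ is the limit of $f_{t'}$ as $t'\downarrow t$, so it is tight. Let $\bar c=Q^*(r<\bar t)$. Every $Q^*$-coverage $c\le\bar c$ is realized by $f_{\bar t}$ or by a public mixture of the rules for $\{r<t\}$ and $\{r\le t\}$.

Let $q$ be the quantile function of $\eta_{Q^*}(Z)$ under $Q^*$, and put $H(c)=\int_0^cq$. By tightness and Theorem 2(b), the rule with coverage $c\le\bar c$ has $e=H(c)$ and $s=c-H(c)$. The function $H$ is continuous and convex, $H(0)=0$, and $c-H(c)$ is nondecreasing.

Any randomized rule with $Q^*$-coverage $c\in[0,1]$ has error mass at least $H(c)$, because error mass is minimized by accepting the smallest values of $\eta_{Q^*}$. Let

$$c_\alpha=\max\{c\in[0,1]:H(c)\le\alpha c\}.$$

Under $Q^*$, the competitor $g$ thus has coverage at most $c_\alpha$ and correct mass at most $c_\alpha-H(c_\alpha)$.

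If $c_\alpha\le\bar c$, take the threshold rule with coverage $c_\alpha$. It has $B\le\alpha$ and $s=c_\alpha-H(c_\alpha)\ge(1-\alpha)c_\alpha$, which proves (6).

In the free regime this case always applies. There $\alpha\le H(\bar c)/\bar c<1/2$ and $q\ge1/2$ beyond $\bar c$, so $H(c)>\alpha c$ for $c>\bar c$.

In the frozen regime, $q=1$ beyond $\bar c$. If $c_\alpha>\bar c$, the rule $f_1$ therefore has yield $c_\alpha-H(c_\alpha)$. Convexity gives $H(\bar c)\le\alpha\bar c$, so $B(f_1)\le\alpha$. □

### A.5 Proof of Proposition 4

For a public-coin gate $A$, let $a(z)$ be its acceptance probability. Averaging over the coin at a fixed labeled image gives

$$\mathbb E\min_jA(Z_j)\le\min_ja(Z_j),\qquad\mathbb E\max_jL_jA(Z_j)\ge\max_jL_ja(Z_j).$$

The gate $\mathbf 1\{a(z)>\theta\}$, with $\theta$ uniform on $[0,1]$, attains equality in both. Worst-router coverage is the probability that all gates accept, and $B\le\alpha$ is equivalent to $(1-\alpha)e\le\alpha s$. This gives (7). Its objective is concave and its feasible set is convex. □

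### A.6 Proof of Proposition 5

(a) Routers form a convex, weak-$*$ compact subset of $L^\infty(P)^J$. The map from a router to its law is affine and continuous, so $\mathcal Q_{\mathcal G}$ is convex and weakly compact. Given a chain, choose the first $j$ maximizing $\sum_i\mathbf 1_{A_i}(Z_j,Y)$. This router enters every $A_i$ that any mechanism enters, which proves (4).

For (b) and (c), it suffices to check (4) on compact chains. By inner regularity, each $A_i$ contains a compact set with $v$-value arbitrarily close to $v(A_i)$. Successive unions make these sets nested.

(b) The laws of $(X,X',Y)$ with the given $(X,Y)$-marginal and $\|X-X'\|\le\varepsilon$ form a convex, tight, closed set. Its projection is convex and weakly compact. Given a compact chain, move $(x,y)$ into the innermost set that meets the closed ball around $x$ at label $y$. Choosing the lexicographically least point of the intersection is a Borel selection. If no set meets the ball, keep $x$. This law maximizes the mass of every set in the chain.

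(c) Huber & Strassen (1973, Section 2) prove two facts about a 2-alternating capacity $v_y$. The dominated probability measures form a weakly compact set. For each upper semicontinuous $h$, one of them satisfies $Q_y(h\ge c)=v_y(h\ge c)$ for all $c$. Apply the second fact, for each $y$, to $h(z)=\sum_i\mathbf 1_{A_i}(z,y)$, and mix the resulting laws with the priors. Convexity is immediate. □

### A.7 Proof of Theorem 6

By Lemmas A.1 and A.2, the canonical score of the predictor in Theorem 2 has $\Lambda=\int_0^{\bar t}V_t\,dt$. By (13), it is a minimizer, and the first inequality in (10) holds.

Any minimizer therefore has $\Delta_t(f^u_t)=0$ for almost every $t$. For $t>0$, the rule $f^u_t$ is the limit of $f^u_{t'}$ as $t'\uparrow t$. Lemma A.3 and the Lipschitz dependence on the cost extend the equality to every $t$.

Let $W(t)=\inf_{t'}D_t(f^u_{t'})-V_t$. It is a difference of nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. Also $W(0)=0$ and $0\le W(t)\le\Delta_t(f^u_t)$. In particular $W(t)\le t$, and

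$$\mathcal E(u)\ge\int_{t-W(t)}^tW(t')\,dt'\ge\frac{W(t)^2}{2}.$$

This proves the second inequality in (10).

For (11), we use the standard exponential-weights argument (Cesa-Bianchi & Lugosi, 2006). Put $\ell_i(u)=\max_j\lambda(u(Z_{ij});Z_{ij},Y_i)$. The function $e^{-\ell_i}$ is a minimum of concave functions, so it is concave. Define probability weights $w_i(u)\propto\exp(-\sum_{k<i}\ell_k(u))$ on $\mathcal U$, and set

$$\bar u_i=\sum_uw_i(u)\,u,\qquad\hat u=\frac1n\sum_{i=1}^n\bar u_i.$$

Concavity gives $\ell_i(\bar u_i)\le-\log\sum_uw_i(u)e^{-\ell_i(u)}$. Summing and telescoping gives, for every $u\in\mathcal U$,

$$\sum_i\ell_i(\bar u_i)\le\sum_i\ell_i(u)+\log|\mathcal U|.$$

The score $\bar u_i$ is independent of image $i$. Taking expectations and using the convexity of $\Lambda$ proves (11).

With $m$ views, let $\mathcal U$ contain all canonical scores with $r(z)\in\{0,\bar t/n,\dots,\bar t\}$. There are at most $(K(n+1))^m$ of them. The loss of a canonical score is 1-Lipschitz in $r$, so rounding the optimal one costs at most $1/n$. □

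### A.8 Proof of Theorem 7

Let image $i$ have weight $w_i$, label $y_i$, and view set $U_i$. Call it *servable* if $y_i\in C(z)$ for all $z\in U_i$. Two images *conflict* if they share a view and have different labels. Let $\Gamma(S)$ be the set of images that conflict with some member of $S$, and put

$$\varphi(S)=t\,w(S)-(1-t)\,w(\Gamma(S)).$$

For every $t\in[0,1]$,

$$t-V_t=\max\{\varphi(S):S\text{ is a conflict-free set of servable images}\}.\tag{17}$$

To see this, recall that $t-D_t(f)=t\,s(f)-(1-t)e(f)$. The images that a rule answers correctly on all their views form such a set $S$, and every image in $\Gamma(S)$ has an accepted error. Conversely, given $S$, return $y_i$ on $U_i$ for each $i\in S$ and reject elsewhere. This rule has $s\ge w(S)$ and $e=w(\Gamma(S))$.

(a) We show that the conflict-free constraint can be dropped. In the frozen regime, servable images never conflict. In the free regime, replace any servable set $S$ by $S'=S\setminus\Gamma(S)$. This set is conflict-free, and $\Gamma(S')\subseteq\Gamma(S)\setminus S$. Hence

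$$\varphi(S')\ge\varphi(S)+(1-2t)\,w(S\cap\Gamma(S))\ge\varphi(S).$$

Now build a network with a second copy $k'$ of each image $k$. Join the source to each servable $i$ with capacity $tw_i$. Join $i$ to $k'$ with infinite capacity when they conflict. Join $k'$ to the sink with capacity $(1-t)w_k$. The cheapest cut whose source side contains exactly the servable set $S$ has capacity equal to a constant minus $\varphi(S)$.

(b) We reduce from unweighted maximum cut (Garey et al., 1976), on a graph with $n$ vertices and $h$ edges. For each vertex $i$, create conflicting images $p_i,q_i$ with labels $1,2$ and weight $M$ each, where $(2t-1)M>2h$. For each edge $\{i,k\}$, create two images with label $3$ and weight $1$. One conflicts with $p_i$ and $q_k$, and the other with $q_i$ and $p_k$.

Realize each conflict by its own view, with all labels permitted. Repeat views so that every image has the same number. We omit the normalization of the weights.

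If $S$ contains neither member of some pair, then $\varphi(S)\le(n-1)(2t-1)M+2th$. Otherwise, $S$ selects one member of each pair and so defines a cut. Exactly one unit-weight image per cut edge can join $S$, and all the others lie in $\Gamma(S)$. The best value for that cut is

$$n(2t-1)M+(\text{cut size})-2(1-t)h.$$

This exceeds the previous bound, so (17) determines the maximum cut.

(c) We reduce from maximum edge biclique (Peeters, 2003). Given a bipartite graph with $h$ edges, take one image for each left–right pair of vertices. Its two views are those vertices, and both mechanisms always predict label $1$. Edges have label $1$ and weight $1$. Nonedges have label $2$ and weight greater than $th/(1-t)$.

A synchronized gate accepts a product of two vertex sets. Its gain $ts-(1-t)e$ is negative if that product contains a nonedge. Otherwise, the gain is proportional to the number of edges in the accepted biclique. □

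### A.9 Proof of Proposition 8

(a) Take three equally likely images with labels $1,2,3$. Each pair shares one view, and all labels are permitted. At most two labels occur at any view, so $b_t(Q)\le1/2$ for every router.

A rule with $s=0$ has $D_t\ge t$. A rule with $s>0$ answers one image correctly on both its views and exposes errors on the other two, so $D_t=2/3$. Thus $V_t\ge\min\{t,2/3\}>1/2$.

For the remaining parts, note from (3) that maximizing $b_t$ is equivalent to minimizing

$$G_t(Q)=\sum_z\Big(\max_{y\in C(z)}Q(z,y)-(1-t)Q(z)\Big)_+.$$

We use unnormalized masses. A mass is *fixed* at a view if both mechanisms produce that view.

(b) Let $M\ge2$ and permit all labels. View $z_1$ has fixed label masses $(2M-2,M,M)$, and view $z_2$ has $(M,2M-2,M)$. For $i=1,2$, one further unit with label $i$ can be routed to $z_i$ or to an otherwise empty view $z_0$.

At $t_1=2M/(4M-1)$, the views $z_1,z_2$ contribute zero under every router. Any mass at $z_0$ contributes a positive amount, since $t_1>1/2$. The only least favorable law therefore avoids $z_0$.

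At $t_2=M/(2M-1)$, that law has $G_{t_2}=2t_2$. Sending both units to $z_0$ gives the smaller value $2t_2-1$. Both $t_1$ and $t_2$ decrease to $1/2$ as $M\to\infty$.

(c) Freeze the prediction at label $1$. View $z_1$ has one fixed correct unit, and view $z_2$ has one fixed wrong unit. A third image has unit mass and a uniform label in $\{1,2\}$. An image-only router sends it to $z_1$ with some probability $\theta$, and to $z_2$ otherwise. Then

$$G_t=\big(t+\theta(t-\tfrac12)\big)_++\big(t-1+(1-\theta)(t-\tfrac12)\big)_+.$$

Thus $G_{1/4}=(1-\theta)/4$ is minimized only at $\theta=1$, while $G_{3/4}=(3+\theta)/4$ is minimized only at $\theta=0$. □
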